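# Estimating Total Peer Effects in Fixed-Effects Panels with an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the average total effect of a covariate, which is its slope times the social multiplier. The setting is a linear panel with $n$ individuals, $T\le n$ periods, two-way fixed effects and an unobserved network. Covariate–error pairs are sub-Gaussian and independent across observations, errors may be heteroskedastic, and the slope is bounded away from zero. The network is sparse and stable: the walks of length $k$ at any individual number $O(d^k)$ and have total absolute weight $O(\rho^k)$, with $\rho<1$. We construct a higher-order U-statistic that estimates no link and is uniformly consistent whenever $T\to\infty$, however large $n$ is. No estimator is uniformly consistent for bounded $T$. We also determine the minimax rate up to a factor $O(\log^2T)$. It is $T^{-\gamma/2}$ for $T\le\log n$, where $\gamma=\log(1/\rho)/\log(d/\rho)$. As $T\to\infty$, the rate $T^{-1/2}$ is attainable if and only if $\log^2n=O(T)$. The lower bounds use links of both signs and individual-specific error variances.

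## 1 Introduction

A policy that reaches everyone acts on each individual twice, once directly and once through that individual's peers. Its average effect is the own slope multiplied by a social multiplier. Recent tests can establish that peer effects are present when the network is unobserved, but they do not measure this multiplier. We ask whether it can be estimated, and how long the panel must be.

There are two obstacles. Time fixed effects absorb the aggregate variation that would reveal the multiplier directly. In addition, feedback spreads part of the effect over exponentially many remote pairs, even when each individual has few peers. Each remote effect is too small to detect, but their sum matters.

The model is that of Cai, Li and Guo (2026) with a scalar covariate:
$$
y_{it}=\sum_{j\ne i}\alpha_{ij}y_{jt}+\beta x_{it}+\xi_i+\eta_t+\varepsilon_{it},\qquad i\le n,\quad t\le T. \tag{1.1}
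$$
Write $A=[\alpha_{ij}]$, $H=(I-A)^{-1}$, $h=H\mathbf 1$ and $\bar h=\mathbf 1'h/n$. Raising every covariate by one unit raises the average outcome by
$$
\theta=\beta\bar h ,
$$
the average total impact of LeSage and Pace (2009).

Under the conditions in the abstract, stated precisely in Section 3, the minimax error for $\theta$ has three regimes.

| Panel length | Minimax error |
|---|---|
| $T\le\log n$ | $T^{-\gamma/2}$ |
| $\log n\le T\le\log^2n$ | $(\log n)^{1-\gamma}\,T^{-1+\gamma/2}$ |
| $\log^2n\le T\le n$ | $T^{-1/2}$ |

The last row is exact up to constants, and the other two up to $O(\log^2T)$. Consistency therefore requires no growth of $T$ relative to $n$. The cost of a very wide panel is a slower rate, whose exponent compares the decay of influence with the branching of the network.

Our work is connected to three literatures. The first tests for peer effects without network data. Jung and Liu (2026) treat long panels, and Boot and Juodis (2026) treat fixed $T$. Our starting point is Cai, Li and Guo (2026), who aggregate squared peer-covariate moments and allow heteroskedasticity, two-way fixed effects and any relative growth of $n$ and $T$. Their signal is the part of $H$ that varies across recipients, whereas $\theta$ is determined by the column means of $H$. We recover it by aggregating higher powers of the same kind of moments.

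The second literature estimates the network itself (Manresa, 2016; Rose, 2018; de Paula, Rasul and Souza, 2025). Guarantees for sparse recovery require $T$ to dominate $\log n$, and de Paula et al. remove common shocks by assuming equal row sums. We need neither condition. Lewbel, Qu and Tang (2023) dispense with link data when many small groups are observed, while we observe no grouping.

The third concerns total effects under unknown interference. Yu et al. (2022) and Cortez, Eichhorn and Yu (2022) use baseline outcomes or staggered rollouts, which unrestricted time effects would confound. Wei (2026) obtains partial identification from panel comparisons. To our knowledge, neither consistency for $T=o(\log n)$ nor the rates above were previously known in model (1.1).

Several of our techniques have antecedents. The estimator adapts Fourier methods for locating a null distribution (Jin and Cai, 2007; Kotekal and Gao, 2024) to $n^2$ dependent, non-Gaussian moments. It also draws on the U-statistics of He et al. (2021), the cross-sectional averages of Pesaran (2006), and higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018). The threshold $\log^2n$ resembles the one for inference in sparse regression (Cai and Guo, 2017). The lower bound matches moments, following Lepski, Nemirovski and Spokoiny (1999). It also needs a way to show that unlabeled, weakly linked groups reveal little beyond their pairwise distributions. Lemma 4 supplies this, in the spirit of the results of Han and Niles-Weed (2024) for shuffled independent data.

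Section 2 builds the estimator, Section 3 states the bounds, and Section 4 concludes. The proofs are in the appendices.

## 2 Methodology

For a matrix $M$, let $|M|$ be its entrywise absolute value, $\operatorname{supp}(M)$ the 0–1 matrix of its nonzero entries, and $\|M\|_{\max}$ its largest absolute entry. Let $\|M\|_*$ be its largest absolute row or column sum. This norm is submultiplicative and dominates the operator norm. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $[k]=\{1,\dots,k\}$.

### 2.1 The naive moment estimator

For standardized covariates, $\mathbb E(y_{it}x_{jt})=\beta H_{ij}$. Hence $n^{-1}\sum_{i,j}y_{it}x_{jt}$ is unbiased for $\theta$. The time effect contributes $\bar h\eta_t\sum_jx_{jt}$ to this statistic, a term of order $\sqrt n$. Averaging it away requires $T\gg n$. Subtracting cross-sectional means does not help, because it makes the statistic identically zero.

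### 2.2 Removing the fixed effects

The time effect enters the reduced form as $\eta_th$, so its loadings vary across individuals unless the row sums of $A$ are equal. We remove it with contrasts across periods.

Form $2J$ disjoint triples of periods, where $J=\lfloor T/6\rfloor$. For a triple with data $Y,X\in\mathbb R^{n\times3}$, draw an independent $g\sim N(0,I_3)$ and set
$$
f=n^{-1}Y'\mathbf 1+n^{-1/2}g,\qquad c=\frac{f\times\mathbf 1_3}{\|f\times\mathbf 1_3\|},\qquad \tilde y=Yc,\qquad \tilde x=Xc, \tag{2.1}
$$
where $\times$ is the cross product. Orthogonality of $c$ to $\mathbf 1_3$ removes the individual effects. Orthogonality to $f$ reduces the time effects to order $n^{-1/2}$, whatever their size. The noise $g$ limits the influence of any one individual on the law of $c$.

### 2.3 Higher-order aggregation

With $\mathrm i=\sqrt{-1}$, define for $w\in\mathbb R^J$
$$
\psi(w)=\frac1J\sum_{b=1}^Jw_b-\frac1{6\sqrt J}\operatorname{Im}\Big\{8\prod_{b=1}^J\Big(1+\frac{\mathrm iw_b}{\sqrt J}\Big)-\prod_{b=1}^J\Big(1+\frac{2\mathrm iw_b}{\sqrt J}\Big)\Big\}. \tag{2.2}
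$$
This polynomial has three useful properties.

- It is multilinear, so it commutes with expectation over independent triples.
- On bounded arguments it is within $O(J^{-1/2})$ of their average.
- It has no terms of degree below five, so the small distortions caused by (2.1) do not accumulate over the $n^2$ pairs.

Given a pilot matrix $A_0$, put $P=I-A_0$, $p=(P^{-1})'\mathbf 1$ and $q=P^{-1}\mathbf 1$. For the first $J$ triples let $W_b=P\tilde y_b\tilde x_b'P$, and define
$$
\hat\theta(A_0)=\frac1n\sum_{i,j}p_iq_j\,\psi(W_{1,ij},\dots,W_{J,ij}). \tag{2.3}
$$
The population counterpart of $W_b$ is $\Pi=\beta PHP$, and $\theta=p'\Pi q/n$ for every pilot. The *direct estimator* $\hat\theta(0)$ has no tuning parameter and takes $O(n^2T)$ operations.

When $T>\log n$, the remaining triples can reveal the strong links. Put $\hat\Pi=J^{-1}\sum_{b>J}\tilde y_b\tilde x_b'$. Let $(\hat\beta,\hat A)$ minimize $\|\hat\Pi-\beta_0(I-A_0)^{-1}\|_{\max}$ over the compact set of pairs $(\beta_0,A_0)$ allowed by the assumptions below. Our final estimator is $\hat\theta=\hat\theta(0)$ if $T\le\log n$, and $\hat\theta=\hat\theta(\hat A)$ otherwise.

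## 3 Theory

Fix an integer $d\ge2$ and constants $\rho\in(0,1)$ and $K\ge2$. All other constants depend only on $(d,\rho,K)$.

### 3.1 Upper bound

**Assumption 1.** The pairs $(x_{it},\varepsilon_{it})$ are independent over $(i,t)$, with
$$
\mathbb Ex_{it}=\mathbb E\varepsilon_{it}=\mathbb E(x_{it}\varepsilon_{it})=0,\qquad \mathbb Ex_{it}^2=1,\qquad \|x_{it}\|_{\psi_2}\vee\|\varepsilon_{it}\|_{\psi_2}\le K.
$$
The slope satisfies $K^{-1}\le|\beta|\le K$. The effects $\xi_i$ and $\eta_t$ are arbitrary constants.

The error variance may depend on $i$, $t$ and $x_{it}$, and the distributions are unknown. Relative to Cai, Li and Guo (2026), we allow more general heteroskedasticity and time effects but require lighter tails.

**Assumption 2.** The matrix $A$ has zero diagonal, $\|A\|_*\le1$, and for all $k\ge1$
$$
\big\||A|^k\big\|_*\le K\rho^k,\qquad \big\|\operatorname{supp}(A)^k\big\|_*\le Kd^k .
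$$

This holds whenever the absolute row and column sums are at most $\rho$ and all in-degrees and out-degrees are at most $d$. Links may be asymmetric, of either sign, and arbitrarily weak.

Let $\mathcal M$ be the set of data-generating processes satisfying both assumptions. Define
$$
\gamma=\frac{\log(1/\rho)}{\log(d/\rho)},\qquad \Lambda=e+\frac{T\wedge\log n}{\sqrt T},\qquad \delta_{n,T}=\frac{\Lambda^{1-\gamma}}{\sqrt T}.
$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $6\le T\le n$. For any nonrandom $A_0$ satisfying Assumption 2,*
$$
\mathbb E\{\hat\theta(A_0)-\theta\}^2\le C(\mathcal B^2+J^{-1}),\qquad \mathcal B=\frac1n\sum_{i,j}\big(|\Pi_{ij}|\wedge J^{-1/2}\big).
$$

The quantity $\mathcal B$ truncates each effect at the noise level of a single pair. There is no penalty for searching over $n^2$ pairs.

**Theorem 1.** *For $6\le T\le n$,*
$$
\sup_{\mathcal M}\mathbb E\{\hat\theta(0)-\theta\}^2\le CT^{-\gamma},\qquad \sup_{\mathcal M}\mathbb E(\hat\theta-\theta)^2\le C\delta_{n,T}^2 .
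$$

The exponent has a simple origin. Walks of length $k$ can spread a total effect $\rho^k$ over $d^k$ pairs. These pairs fall below the noise level when $(\rho/d)^k\approx T^{-1/2}$, and then $\rho^k\approx T^{-\gamma/2}$.

### 3.2 Lower bound

**Theorem 2.** *There is $c_*>0$ such that, for $6\le T\le n$ and every estimator $\tilde\theta$, possibly randomized,*
$$
\sup_{\mathcal M}\ \mathbb P\Big(|\tilde\theta-\theta|\ge\frac{c_*\,\delta_{n,T}}{\log^2\Lambda}\Big)\ge\frac14 .
$$
*The bound remains true if $\beta=1$ and $\xi=0$ are known, the network is acyclic, and covariates and errors are independent Gaussian variables with error variances in $[1/2,1]$.*

In the least favorable networks, influence enters a strongly linked group through one weak link, branches inside the group, and leaves through another weak link. The proof reveals every strong link to the observer. It hides only the weak links and whether their signs agree. A small time effect then conceals the resulting aggregate response.

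The following is immediate from the two theorems.

**Corollary 1.** *Along any sequence with $6\le T\le n$, an estimator of $\theta$ that is uniformly consistent over $\mathcal M$ exists if and only if $T\to\infty$. When $T\to\infty$, a uniformly $\sqrt T$-consistent estimator exists if and only if $\log^2n=O(T)$.*

**Remark 1 (Other classes and panel shapes).**

(a) *Bounded degree.* The networks used for Theorem 2 have degrees at most $d+1$, and their absolute row and column sums exceed $\rho$ by an arbitrarily small constant. Corollary 1 therefore also holds over the class defined by any fixed degree bound of at least three and any fixed bound in $(0,1)$ on $\|A\|_*$.

(b) *Dense networks.* The proof of Proposition 1 does not use the condition on $\operatorname{supp}(A)$. The direct estimator remains consistent without it if $T\to\infty$ and $\mathcal B\to0$. The complete homogeneous network, which Cai, Li and Guo (2026) identify as degenerate, violates $\mathcal B\to0$.

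(c) *Long panels.* If $T>n$, using only $n$ periods gives consistency as $n\to\infty$. We do not claim optimality there.

## 4 Concluding remarks

Under Assumptions 1 and 2, the total effect can be estimated from panels far too short for sparse network recovery. Feedback determines the rate in such panels, and it stops affecting the rate once $T$ reaches order $\log^2n$.

Some questions remain open. The two bounds differ by the factor $\log^2\Lambda$. The lower bound uses signed links, unequal row sums and individual-specific variances, so excluding any of these could permit faster rates. Independence over time is essential to our proof. Finally, the results concern rates only. We have not studied finite-sample performance, and the pilot used when $T>\log n$ requires a combinatorial search.

## Appendix A. Proofs of Proposition 1 and Theorem 1

Until the proof of Theorem 1, the pilot is nonrandom. The norms $\|P\|_*$, $\|P^{-1}\|_*$ and $\|H\|_*$ are bounded, and hence so are $p_i$ and $q_j$.

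**Lemma 1.** *For each triple, the entries of $P\tilde y$ and $P'\tilde x$ have bounded sub-Gaussian norms, and*
$$
|\mathbb EW_{ij}-\Pi_{ij}|\le C(n^{-1/2}\Omega_{ij}+n^{-1}),\qquad |\operatorname{Cov}(W_{ij},W_{kl})|\le C(\Omega_{ijkl}+n^{-1/2}).
$$
*The arrays $\Omega$ are nonnegative, bounded and the same for all triples, with $\sum\Omega_{ij}\le Cn$ and $\sum\Omega_{ijkl}\le Cn^2$.*

*Proof.* Since $h-\mathbf 1=Ah$, we have $\|h-\mathbf 1\|\le\|h\|$. Squaring gives $\bar h\ge1/2$.

Let $x_a,v_a\in\mathbb R^3$ collect $x_{at}$ and $\beta x_{at}+\varepsilon_{at}$ over the triple, and let $V$ have rows $v_a'$. Let $\bar H_a=O(1/n)$ be the mean of column $a$ of $H$. Put $m=\sum_a\bar H_av_a$ and $z=m+n^{-1/2}g$. Up to a multiple of $\mathbf 1_3$, we have $f=z+\bar h\eta$, where $\eta$ collects the three time effects. Thus $c$ is a function of $z$, and $c'f=0$ gives
$$
\tilde y=HVc-h\,c'z/\bar h,\qquad \big\|\,\|z\|\,\big\|_{\psi_2}\le Cn^{-1/2}. \tag{A.1}
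$$
The sub-Gaussian claim follows because $\|c\|=1$.

For a function $\phi$ of $z$, write $\bar\phi(m)=\mathbb E_g\phi(m+n^{-1/2}g)$. Differentiating the Gaussian density gives two facts.

- If $\phi$ is bounded, the first and second derivatives of $\bar\phi$ are $O(\sqrt n)$ and $O(n)$.
- If $\|\phi(z)\|\le\|z\|$, the first derivatives of $\bar\phi$ are $O(1+\sqrt n\|m\|)$.

To *delete* individual $a$ is to drop $\bar H_av_a$ from $m$, which makes $c$ independent of $(x_a,v_a)$. By the first fact, deleting one or two individuals changes the mean of a product of at most four factors $c'v_a$ or $c'x_j$ by $O(n^{-1/2})$.

*Means.* Put $Z_{aj}=(c'v_a)(c'x_j)$. Deleting $j$ and using $\mathbb E(x_jv_j')=\beta I_3$ gives $\mathbb EZ_{jj}=\beta+O(n^{-1/2})$.

For $a\ne j$, take $\phi=cc'$. Because $v_a$ and $x_j$ are centered and independent,
$$
\mathbb EZ_{aj}=\mathbb E\big[v_a'\{\bar\phi(m)-\bar\phi(m^{-a})-\bar\phi(m^{-j})+\bar\phi(m^{-a,-j})\}x_j\big]=O(n\cdot n^{-2}),
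$$
where superscripts denote deletion. The second fact, applied to $\phi(z)=(c'z)c$ with $j$ deleted, gives $\mathbb E\{(c'z)(c'x_j)\}=O(1/n)$. By (A.1), the first bound holds with $\Omega=|PH||P|$.

*Covariances.* The last term of (A.1) contributes $O(n^{-1/2})$. Now consider $\operatorname{Cov}(Z_{aj},Z_{a'j'})$. If some index occurs only once, deleting it shows that the covariance is $O(n^{-1/2})$. If $a=j\ne a'=j'$, deleting both gives $\mathbb E(Z_{aa}Z_{a'a'})=\beta^2+O(n^{-1/2})$, with the same conclusion. In the remaining cases $(a',j')$ equals $(a,j)$ or $(j,a)$, and the covariance is $O(1)$. The second bound therefore holds with
$$
\Omega_{ijkl}=(|PH||PH|')_{ik}\,(|P|'|P|)_{jl}+\Omega_{il}\Omega_{kj}.\qquad\square
$$

**Lemma 2.** *Let $s=\max_b|w_b|\le C$, and let $\bar w$ be the mean of the $w_b$. Then $|\psi(w)-\bar w|\le C'J^{-1/2}$. For $S\subseteq[J]$ of size $r\ge1$, the mixed partial derivative satisfies*
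$$
|\partial_S\psi(w)|\le C'J^{-1/2}(2/\sqrt J)^r\,(1\wedge\sqrt Js)^{(5-r)_+}.
$$
*The last bound also holds for $r=0$ when $\sqrt Js\le1$.*

*Proof.* Every subproduct in (2.2) has modulus at most $(1+4s^2/J)^{J/2}\le e^{2s^2}$. This proves the first claim, and the second when $\sqrt Js\ge1$.

For odd $k\ge3$, the coefficient in $\psi$ of the $k$th elementary symmetric polynomial has modulus $(2^k-8)J^{-(k+1)/2}/6$. All other coefficients vanish. Hence
$$
|\partial_S\psi(w)|\le J^{-1/2}(2/\sqrt J)^r\sum_{j\ge(5-r)_+}\frac{(2\sqrt Js)^j}{j!},
$$
which covers the case $\sqrt Js\le1$. $\square$

**Proof of Proposition 1.** Let $\pi_{ij}=(\mathbb EW_{b,ij})_{b\le J}$, let $s_{ij}$ be its largest absolute coordinate, and put $\chi_{ij}=(1\wedge\sqrt Js_{ij})^2$. By Lemma 1,
$$
\chi_{ij}\le C\sqrt J\big(|\Pi_{ij}|\wedge J^{-1/2}+n^{-1/2}\Omega_{ij}\big)+CJ/n^2 .
$$
Since $J\le n$, it follows that
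$$
\frac1{n\sqrt J}\sum_{i,j}\chi_{ij}\le C(\mathcal B+J^{-1/2}). \tag{A.2}
$$

*Bias.* By multilinearity and independence, $\mathbb E\hat\theta(A_0)=n^{-1}\sum p_iq_j\psi(\pi_{ij})$. If $\sqrt Js_{ij}>1$, Lemmas 1 and 2 give $|\psi(\pi_{ij})-\Pi_{ij}|\le CJ^{-1/2}\chi_{ij}$. Otherwise they give $|\psi(\pi_{ij})|\le CJ^{-1/2}\chi_{ij}$ and $|\Pi_{ij}|\le CJ^{-1/2}$. By (A.2), the bias is at most $C(\mathcal B+J^{-1/2})$.

*Variance.* Use the exact expansion
$$
\psi(W_{1,ij},\dots,W_{J,ij})=\sum_{S\subseteq[J]}\partial_S\psi(\pi_{ij})\prod_{b\in S}(W_{b,ij}-\mathbb EW_{b,ij}).
$$
Terms with different sets $S$ are uncorrelated, for any two pairs of indices. Lemmas 1 and 2 and the bound $\binom Jr\le J^r/r!$ give
$$
\operatorname{Var}\hat\theta(A_0)\le\frac1{n^2J}\sum_{r\ge1}\frac{C^r}{r!}\sum_{i,j,k,l}(\chi_{ij}\chi_{kl})^{\mathbb 1\{r\le3\}}\big(\Omega_{ijkl}+n^{-r/2}\big).
$$
The terms containing $\Omega_{ijkl}$ sum to $O(1/J)$. So do the other terms with $r\ge4$, because $n^{4-r/2}\le n^2$. The rest sum to at most $C(\mathcal B+J^{-1/2})^2$ by (A.2). $\square$

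**Proof of Theorem 1.** Let $R=A-A_0$. Since $P=(I-A)+R$,
$$
\Pi=\beta\Big(P+R+\sum_{k\ge0}RA^kR\Big).
$$
The matrices $P$ and $R$ have boundedly many nonzero entries in each row and column. Each row of $RA^kR$ has at most $Cd^k$ nonzero entries and absolute sum at most $C\|R\|_*^2\rho^k$. By subadditivity of $|\cdot|\wedge J^{-1/2}$,
$$
\mathcal B\le CJ^{-1/2}+C\sum_{k\ge0}\big(\|R\|_*^2\rho^k\wedge d^kJ^{-1/2}\big)\le CJ^{-1/2}+C\|R\|_*^{2(1-\gamma)}J^{-\gamma/2}. \tag{A.3}
$$
The last step sums two geometric series from the point where their terms cross. Taking $A_0=0$ proves the first claim, and the second when $T\le\log n$.

Now let $T>\log n$. Lemma 1 with $P=I$, Bernstein's inequality and a union bound give $\mathbb E\|\hat\Pi-\beta H\|_{\max}^4\le C(\log n/T)^2$. By the definition of the pilot, the matrix $U=\hat\beta(I-\hat A)^{-1}-\beta H$ satisfies $\|U\|_{\max}\le2\|\hat\Pi-\beta H\|_{\max}$. With $R=A-\hat A$,
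$$
(I-\hat A)\,U\,(I-A)=(\hat\beta-\beta)(I-A)-\beta R .
$$
The diagonal of this identity gives $|\hat\beta-\beta|\le C\|U\|_{\max}$. The other entries then give $\|R\|_*\le C\|R\|_{\max}\le C\|U\|_{\max}$. Hence $\mathbb E\|R\|_*^4\le C(\log n/T)^2$.

The pilot is independent of the first $J$ triples. Conditioning on it and applying Proposition 1, (A.3) and Jensen's inequality gives
$$
\mathbb E(\hat\theta-\theta)^2\le C\{T^{-1}+(\log n/T)^{2(1-\gamma)}T^{-\gamma}\}\le C\delta_{n,T}^2.\qquad\square
$$

## Appendix B. Proof of Theorem 2

Throughout, $\beta=1$, $\xi=0$, the covariates are standard normal, and the errors are independent normal variables. Error variances equal one unless stated otherwise.

### B.1 Technical lemmas

We use four published results. For a finite multiset $\mathcal P$, write $\nabla_zF(\mathcal P)=F(\mathcal P+z)-F(\mathcal P)$, where $+$ is multiset union.

**(F1)** (Last and Penrose, 2011, Theorem 1.1.) If $\mathcal P$ is a Poisson process with finite intensity $\mu_0$ and $F$ is bounded, then
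$$
\operatorname{Var}F(\mathcal P)=\sum_{r\ge1}\frac1{r!}\int\{\mathbb E\nabla_{z_1}\cdots\nabla_{z_r}F(\mathcal P)\}^2\,d\mu_0^{\otimes r}.
$$

**(F2)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Suppose the vectors $X_i$ are jointly Gaussian, each is standard normal, and their joint covariance matrix is at most $pI$. Then $\mathbb E\prod_if_i(X_i)\le\prod_i\|f_i(X_i)\|_p$ for nonnegative $f_i$.

**(F3)** (Nelson, 1973.) For $p\ge2$, multiplying each Hermite component of degree $j$ by $(p-1)^{-j/2}$ is a contraction from Gaussian $L^2$ to $L^p$.

**(F4)** (Riesz, 1914.) For each $L\ge1$ there are finitely many points $\vartheta_i$ and real weights $w_i$, with $\sum|w_i|=L$, such that $g'(0)=\sum w_ig(\vartheta_i)$ for every trigonometric polynomial $g$ of degree at most $L$.

For $u,v\in\mathbb R^T$, let $\mathcal K_\varrho(u,v)$ be the density of $T$ independent standard normal pairs with correlation $\varrho$, relative to the case $\varrho=0$. Mehler's formula gives
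$$
\mathcal K_\varrho=\sum_{j\ge0}\varrho^j\mathcal H_j,\qquad \mathcal H_1(u,v)=u'v,\qquad \|\mathcal H_j\|_2^2=\binom{T+j-1}j\le T^j, \tag{B.1}
$$
where $\mathcal H_j$ has Hermite degree $j$ in each argument. The next lemma is a version of the cycle computation used for unlabeled databases (see Paslev and Huleihel, 2023).

**Lemma 3.** *Let $\sigma$ be a uniform permutation of $[M]$, let $r\le M$, and put $\mathcal L_\varrho=\mathbb E_\sigma\prod_{i\le r}\mathcal K_\varrho(u_i,v_{\sigma(i)})$. If $p\ge2$ and $(p-1)^2\varrho^2\le1/2$, then under the standard normal law*
$$
\|\mathcal L_\varrho\|_p\le\exp\big\{(r/M)\big(e^{2T(p-1)^2\varrho^2}-1\big)\big\}.
$$

*Proof.* By (B.1) and (F3), $\|\mathcal L_\varrho\|_p\le\|\mathcal L_{(p-1)\varrho}\|_2$. It is thus enough to treat $p=2$.

Expand the square with an independent copy $\sigma'$. Integrating out the $u_i$ leaves $\prod_{i\le r}\mathcal K_{\varrho^2}(v_{\sigma(i)},v_{\sigma'(i)})$. Paths in this product integrate to one. Each $j$-cycle of $\sigma^{-1}\sigma'$ contained in $[r]$ contributes $(1-\varrho^{2j})^{-T}=1+t_j$.

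Expand the product of the factors $1+t_j$ over families of disjoint cycles. There are $(r)_\ell/\prod_j(j^{c_j}c_j!)$ families in $[r]$ with $c_j$ cycles of length $j$ and total length $\ell$, where $(r)_\ell$ is the falling factorial. Each occurs with probability $1/(M)_\ell$. Since $(r)_\ell/(M)_\ell\le(r/M)^\ell$,
$$
\|\mathcal L_\varrho\|_2^2\le\exp\Big\{\sum_{j\ge1}(r/M)^jt_j/j\Big\}.
$$
Convexity gives $t_j\le2^{1-j}t_1$, and $t_1\le e^{2T\varrho^2}-1$. $\square$

Next, let $\mu$ be a probability measure on a space of points and let $N>0$. A *cluster* is a nonempty tuple of points, of bounded length. For a finite measure $\Gamma$ on clusters, draw a Poisson process of clusters with intensity $\Gamma$. Let $\mathcal P_\Gamma$ be the multiset of all their points, so that cluster membership is forgotten. For bounded $F$,
$$
\mathbb EF(\mathcal P_\Gamma)=e^{-|\Gamma|}\sum_{j\ge0}\frac1{j!}\int F(\mathcal C_1+\dots+\mathcal C_j)\,d\Gamma^{\otimes j},
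$$
where $|\Gamma|$ is the total mass. This series is differentiable in $\Gamma$ for the total variation norm. Its derivative in the direction of a signed measure $\Delta$ is
$$
\Phi_{F,\Gamma}(\Delta)=\int\mathbb E\{F(\mathcal P_\Gamma+\mathcal C)-F(\mathcal P_\Gamma)\}\,\Delta(d\mathcal C).
$$
Sum the marginals of $\Delta$ over all ordered $r$-tuples of distinct positions, and let $\Delta^{(r)}$ be the density of this sum relative to $\mu^{\otimes r}$. Define
$$
[\![\Delta]\!]^2=\sum_{r\ge1}\frac{\|\Delta^{(r)}\|_2^2}{r!\,(N/2)^r}. \tag{B.2}
$$

**Lemma 4.** *If $\Gamma$ dominates $(N/2)\mu$ on one-point clusters, then $|\Phi_{F,\Gamma}(\Delta)|\le\|F\|_\infty[\![\Delta]\!]$.*

*Proof.* Put $F_r(z_1,\dots,z_r)=\mathbb E\nabla_{z_1}\cdots\nabla_{z_r}F(\mathcal P_\Gamma)$. Adding a cluster $\mathcal C$ applies the operator $\prod_{z\in\mathcal C}(1+\nabla_z)$. Hence
$$
\Phi_{F,\Gamma}(\Delta)=\sum_{r\ge1}\frac1{r!}\int F_r\,\Delta^{(r)}\,d\mu^{\otimes r}.
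$$
Write $\mathcal P_\Gamma=\mathcal P_0+\mathcal P_1$, where $\mathcal P_0$ is Poisson with intensity $(N/2)\mu$ and is independent of $\mathcal P_1$. Applying (F1) to $\mathbb E\{F(\mathcal P_\Gamma)\mid\mathcal P_0\}$ gives $\sum_r(N/2)^r\|F_r\|_2^2/r!\le\|F\|_\infty^2$. The Cauchy–Schwarz inequality finishes the proof. $\square$

### B.2 Bounded $\Lambda$

Compare the empty network with a uniform random matching of $\lfloor n/2\rfloor$ senders to as many receivers, with $\eta=0$ in both cases. Each link has weight $a=\rho/(8\sqrt T)$, and each receiver has error variance $1-2a^2$.

The likelihood ratio is $\mathcal L_{\sqrt2a}$ with $r=M=\lfloor n/2\rfloor$. It is evaluated at $y-x$ for receivers and $y/\sqrt2$ for senders. By Lemma 3, the $\chi^2$ divergence is less than one, so the total variation distance is at most $1/2$. The two values of $\theta$ differ by at least $a/3$. This proves Theorem 2 on any bounded range of $\Lambda$.

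It remains to treat an arbitrary sequence with $\Lambda\to\infty$. Along it, $n\to\infty$, $T\le\log^2n$ eventually, and $\Lambda\le e+\sqrt{\log n}$.

### B.3 Two priors

Put $p_0=1+(1-\rho)^{-2}$, fix a positive constant $c_0\le\rho^2/(1280p_0^2)$, and let
$$
\lambda^2=c_0(T\wedge\log n)/T .
$$
Let $k$ be the smallest integer for which $\omega:=\lambda^2(\rho/d)^k\le(8T)^{-1/2}$. Set $D=d^k$ and $L=\lceil3\log_2D\rceil$. Since $(\rho/d)^k\asymp1/\Lambda$,
$$
k\asymp L\asymp\log\Lambda,\qquad D\asymp\Lambda^{1-\gamma},\qquad e^D=n^{o(1)},\qquad \omega D=\lambda^2\rho^k\asymp\delta_{n,T}. \tag{B.3}
$$
Using (F4), let $s$ take the value $\operatorname{sign}(w_i)\sin\vartheta_i$ with probability $|w_i|/L$. Applying (F4) to $\sin^j$ gives
$$
|s|\le1,\qquad \mathbb Es=1/L,\qquad \mathbb Es^j=0\quad\text{for odd }j\text{ with }3\le j\le L. \tag{B.4}
$$

**Cells.** A cell has $m=(k+1)D$ individuals $(l,u)$, with layer $0\le l\le k$ and $u\in[d]^k\cong[D]$. For $l\ge1$, individual $(l,u)$ responds with weight $\rho/d$ to the $d$ individuals $(l-1,u')$ for which $u'$ agrees with $u$ outside coordinate $l$. Call this matrix $B$ and put $G=(I-B)^{-1}$. Then $\|B\|_*=\rho$. Exactly one path runs from each member of layer $0$ to each member of layer $k$.

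We record the data of a cell as one point $z=(x_t,e_t)_{t\le T}$, where $e_t=(I-B)y_t-x_t$. An isolated cell without time effects has law $\mu=N(0,I_{2mT})$.

**Clusters.** Put $M=\lceil n^{1/10}\rceil$. A large cluster contains source, relay and sink cells. Each kind forms $D^2$ groups of $M$ cells, so the cluster has $Q=3D^2M$ cells. For each cluster, independently draw a uniform sign $\zeta$, a copy of $s$, and a uniform layer $l\in\{0,\dots,k\}$. Then add the following *weak links*, using independent uniform matchings.

1. For each $(a,b,u)\in[D]^3$, match source group $(a,b)$ to relay group $(u,b)$. Member $(0,u)$ of each source influences member $(0,a)$ of its partner with weight $\zeta\lambda$.
2. For each $(b,u,v)\in[D]^3$, match relay group $(u,b)$ to sink group $(u,v)$. Member $(k,v)$ of each relay influences member $(l,b)$ of its partner with weight $\pm\zeta s\lambda$.

The sign $\pm$ distinguishes the two priors. We lower the error variance of each receiver of a weak link so that its $e$-coordinate has variance one. A sender's outcome has variance between $2$ and $2\sum_j(\rho^2/d)^j\le4$, so all error variances lie in $[1/2,1]$.

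Condition on the links and suppose there are no time effects. Distinct relay members listen to distinct layer-$0$ source members, whose outcomes are independent. The relays are therefore i.i.d. with law $\mu$. Each sink listens to $D$ distinct relays. Thus *every cell has marginal law $\mu$*.

Assumption 2 holds. Indeed, $\lambda\le\rho\wedge(1-\rho)$, so $\|A\|_*\le1$. Only sink members in layer $l$ can have in-degree above $d$ or absolute row sum above $\rho$. They exceed these values by a factor of at most two, and a walk visits such a member at most once. The same argument applies to columns, with source members in layer $0$.

**Population.** Let $2N=\lfloor n/m\rfloor-n^{2/3}$. Take a Poisson$(N)$ number of isolated cells and an independent Poisson$(N/Q)$ number of large clusters. List all cells in uniformly random order, and make the remaining individuals isolated.

The number of cells has mean $2N$ and variance $n^{11/10+o(1)}$. With probability tending to one, the cells fit and at most $n^{2/3+o(1)}$ individuals remain. If they do not fit, use the empty network. Let $\Gamma_\pm$ be the resulting intensities on clusters when $\eta=0$, counting an isolated cell as a one-point cluster.

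**Time effects.** A time effect $\eta_t$ adds $\eta_t\ell$ to the vector $e_t$ of a cell. Here $\ell=\mathbf 1$, with two exceptions. A relay has an extra $\zeta\lambda$ on layer $0$. A sink has an extra $\pm\zeta s\lambda(\sum_{j=0}^k\rho^j+\zeta\lambda\rho^k)$ on layer $l$.

Relays and sinks each account for one sixth of the cell intensity. Averaging over the kind of cell and over $(\zeta,s,l)$ therefore gives
$$
\mathbb E\ell=\kappa_\pm\mathbf 1,\qquad \kappa_\pm=1\pm\frac{\lambda^2\rho^k}{6L(k+1)}. \tag{B.5}
$$
We complete the priors by independently drawing $\tau\sim N(0,n^{-4/5}I_T)$ and setting $\eta=\tau/\kappa_\pm$.

**Separation.** The quantity $n\theta$ is the total weight of all walks. Walks with no weak link contribute $\theta_0+o_p(n^{-1/4})$ to $\theta$, where $\theta_0=\mathbf 1'G\mathbf 1/m$. Walks with exactly one weak link have weight odd in $\zeta$, and hence mean zero.

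Each large cluster has $D^4M$ paths that begin and end with a weak link, each of weight $\pm s\omega$. Their continuations inside the sink multiply this weight by $\sum_{j=0}^{k-l}\rho^j\ge1$. Clusters are independent, and each has total walk weight $O(Qm)$. Chebyshev's inequality and (B.3) now give
$$
\theta=\theta_0\pm\varsigma+o_p(n^{-1/4}),\qquad \varsigma\ge\frac{N\omega D^2}{3Ln}\asymp\frac{\delta_{n,T}}{\log^2\Lambda}=n^{-o(1)}, \tag{B.6}
$$
for a nonrandom $\varsigma$.

### B.4 Density bounds

**Lemma 5.** *Fix $(\zeta,s,l)$ and $r$ cells of a large cluster with $\eta=0$. Let $f_b$ be the density, relative to $\mu^{\otimes r}$, of their data translated by a vector $b$. Then, for every direction $b_1$,*
$$
\|f_b\|_2\le e^{Dr+3\|b\|^2},\qquad \|\partial_{b_1}f_b\|_2\le C\|b_1\|\,e^{Dr+3\|b\|^2},
$$
*where the derivative is taken with respect to $b$.*

*Proof.* We first show that $\|f_0\|_4\le e^{Dr}$. By Jensen's inequality, we may add all relays to the chosen cells.

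Given the matchings, the density of the whole cluster is a product of one factor $\mathcal K_\varrho$ per weak link, with $|\varrho|\le2\lambda$. The arguments are the sender's standardized outcome and the receiver's $e$-coordinate. Factors belonging to unchosen sources or sinks integrate to one. Averaging over the matchings then gives a product of functions $\mathcal L_\varrho$ as in Lemma 3, one per matching. Their parameters $r$ sum to at most $Dr$, because each source or sink group takes part in $D$ matchings.

Under the product measure, the argument of each such function is standard normal. The joint covariance of all the arguments is at most $p_0I$, since $y_t=G(x_t+e_t)$, $\|G\|_*\le(1-\rho)^{-1}$, and outcome variances are at least two. By (F2), $\|f_0\|_4$ is at most the product of the norms $\|\mathcal L_\varrho\|_{4p_0}$. Our choice of $c_0$ ensures that $(8p_0\lambda)^2\le1/2$ and $e^{2T(8p_0\lambda)^2}\le n^{1/10}\le M$. Lemma 3 then gives $\|f_0\|_4\le e^{Dr}$.

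Next, a change of variables and Hölder's inequality give
$$
\|f_b\|_3^3=\int f_0(z)^3e^{2b'z+\|b\|^2}\,d\mu^{\otimes r}\le\|f_0\|_4^3\,e^{9\|b\|^2}.
$$
This proves the first bound.

Given the matchings, the data are Gaussian with covariance at least $C^{-1}I$. This holds because $(x,\varepsilon)$ is a bounded linear function of $(x,e)$ and has covariance at least $I/2$. The score $S$ in direction $b_1$, computed given the matchings, therefore satisfies $\mathbb ES^4\le C\|b_1\|^4$. Since $\partial_{b_1}f_b=f_b\,\mathbb E(S\mid z)$, the Cauchy–Schwarz inequality gives $\|\partial_{b_1}f_b\|_2^2\le\|f_b\|_3^{3/2}(\mathbb ES^4)^{1/2}$. The second bound follows. $\square$

Large clusters have total intensity $N/Q$ and at most $Q^r$ ordered $r$-tuples. By Lemma 5, each signed measure $\Delta$ used below satisfies $\|\Delta^{(r)}\|_2\le NQ^{r-1}n^{r\cdot o(1)}$, uniformly in $r\ge3$. Since $N=n^{1-o(1)}$ and $Q=n^{1/10+o(1)}$, the terms with $r\ge3$ in (B.2) sum to at most $n^{-3/5+o(1)}$. Only the orders $r=1,2$ need further attention.

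### B.5 The priors are indistinguishable

Let $S_\tau$ add $\tau_t\mathbf 1$ to $e_t$ in every cell, for each $t$. With probability tending to one, $\|\tau\|\le n^{-3/8}$.

**Step 1: reduction to the multiset of cells.** Removing the time effects from the leftover isolated individuals costs Kullback–Leibler divergence at most $n^{2/3-3/4+o(1)}\to0$. After this change, the panel is obtained from the multiset of cells by a randomization that is the same under both priors. It is therefore enough to compare the laws of the multisets.

**Step 2: replacing the time effect by a common shift.** Fix a sign and a vector $\tau$ with $\|\tau\|\le n^{-3/8}$. Let $\Delta$ be the difference between the intensity under $\eta=\tau/\kappa_\pm$ and the intensity $S_\tau\Gamma_\pm$. Every convex combination of the two dominates either $(N/2)S_{\tau/\kappa_\pm}\mu$ or $(N/2)S_\tau\mu$. After translating all cells back by the relevant common shift, we may apply Lemma 4.

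Under both intensities, each cell is then translated by a vector $b$ of length at most $n^{-3/8+o(1)}$. This vector does not depend on the matchings. The marginal density of the cell is $\exp(b'z-\|b\|^2/2)$, which equals $1+b'z+O(\|b\|^2)$ in $L^2(\mu)$. By (B.5), the linear terms cancel in $\Delta^{(1)}$, so
$$
\|\Delta^{(1)}\|_2\le Nn^{-3/4+o(1)}=o(\sqrt N).
$$
The derivative bound in Lemma 5 gives $\|\Delta^{(2)}\|_2\le NQn^{-3/8+o(1)}=o(N)$. Hence $[\![\Delta]\!]\to0$. Integrating the bound of Lemma 4 along the segment shows that the two multisets are within $o(1)$ in total variation.

It remains to compare $S_\tau\mathcal P_{\Gamma_+}$ and $S_\tau\mathcal P_{\Gamma_-}$ with $\tau$ random. For $|F|\le1$, put $\bar F(\mathcal P)=\mathbb E_\tau F(S_\tau\mathcal P)$. From now on let $\Delta=\Gamma_+-\Gamma_-$. It suffices to prove that
$$
\Phi_{\bar F,\Gamma}(\Delta)\to0 \tag{B.7}
$$
uniformly over such $F$ and over convex combinations $\Gamma$ of $\Gamma_+$ and $\Gamma_-$.

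**Step 3: pairwise distributions.** All cells have law $\mu$, so $\Delta^{(1)}=0$. The joint law of sources and relays does not involve the sign $\pm$. Neither does the joint law of relays and sinks, because the relays are i.i.d. given $\zeta$, and $\zeta$ is symmetric. Only source–sink pairs contribute to $\Delta^{(2)}$.

A source in group $(a,b)$ can reach a sink in group $(u,v)$ only through relay group $(u,b)$. This happens with probability $1/M$. Otherwise the two cells are independent. When it happens, a single path of weight $\pm s\omega$ joins them, and their density is $\mathcal K_{\pm\sqrt2s\omega}(y_{(0,u)}/\sqrt2,\tilde e_{(l,b)})$. Here the tilde marks the sink. Counting pairs gives $\Delta^{(2)}(z,\tilde z)=\Upsilon(z,\tilde z)+\Upsilon(\tilde z,z)$, where
$$
\Upsilon=\frac N3\sum_{u,b}\mathbb E_{s,l}\big(\mathcal K_{\sqrt2s\omega}-\mathcal K_{-\sqrt2s\omega}\big)\big(y_{(0,u)}/\sqrt2,\ \tilde e_{(l,b)}\big).
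$$
In the expansion (B.1), the even terms cancel, and (B.4) removes the odd terms of orders $3$ to $L$. Since $2T\omega^2\le1/4$, the terms above order $L$ have total norm at most $ND^22^{-L}=o(N)$. Define
$$
U_t(z)=\sum_uy_{(0,u),t},\qquad V_t(z)=\mathbf 1'e_t,\qquad a_*=\frac{\omega}{3L(k+1)}\le1.
$$
We have shown that, in $L^2(\mu^{\otimes2})$,
$$
\Delta^{(2)}(z,\tilde z)=2Na_*\sum_t\{U_t(z)V_t(\tilde z)+V_t(z)U_t(\tilde z)\}+o(N). \tag{B.8}
$$

**Step 4: the time effect absorbs the remaining term.** Let $\nu_t=U_t\mu$, viewed as a signed measure on one-point clusters. Let $S^t_\epsilon$ be the shift by $\epsilon$ in period $t$ only. Let $\dot\Gamma_t$ and $\dot\nu_t$ be the derivatives of $S^t_\epsilon\Gamma$ and $S^t_\epsilon\nu_t$ at $\epsilon=0$. These exist in total variation, because $\Gamma$ is a finite Gaussian mixture and $U_t$ is linear. The measures $\nu_t$, $\dot\nu_t$ and $\dot\Gamma_t$ all have total mass zero. Put
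$$
\Xi_t=\dot\Gamma_t\otimes\nu_t+\dot\nu_t,
$$
where the product is a measure on clusters with one appended point.

We differentiate
$$
\Psi(\epsilon)=\int\mathbb E\bar F\big(S^t_\epsilon(\mathcal P_\Gamma+z)\big)\,\nu_t(dz)
$$
in two ways. Moving the shift onto $\Gamma$ and $\nu_t$ gives $\Psi'(0)=\Phi_{\bar F,\Gamma}(\Xi_t)$. Moving it onto the normal density of $\tau$ gives $\Psi'(0)=\Phi_{\tilde F_t,\Gamma}(\nu_t)$, where
$$
\tilde F_t(\mathcal P)=\mathbb E_\tau\{n^{4/5}\tau_tF(S_\tau\mathcal P)\},\qquad \|\tilde F_t\|_\infty\le n^{2/5}.
$$
Lemma 4 therefore gives
$$
|\Phi_{\bar F,\Gamma}(\Xi_t)|\le n^{2/5}\|U_t\|_2\,(N/2)^{-1/2}=n^{-1/10+o(1)}. \tag{B.9}
$$

Because of the zero masses, a marginal of $\dot\Gamma_t\otimes\nu_t$ vanishes unless it includes the appended point and at least one other point. Hence $\Xi_t^{(1)}=U_tV_t-D$, which has norm $n^{o(1)}$. Since $\Gamma^{(1)}=2N$, we have $\dot\Gamma_t^{(1)}=2NV_t$, and so
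$$
\Xi_t^{(2)}(z,\tilde z)=2N\{U_t(z)V_t(\tilde z)+V_t(z)U_t(\tilde z)\}.
$$
For $r\ge3$, Lemma 5 gives $\|\Xi_t^{(r)}\|_2\le r\|\dot\Gamma_t^{(r-1)}\|_2\|U_t\|_2\le NQ^{r-2}n^{r\cdot o(1)}$.

Comparing with (B.8) and recalling that $T=n^{o(1)}$, we obtain $[\![\Delta-a_*\sum_t\Xi_t]\!]\to0$. By Lemma 4 and (B.9),
$$
|\Phi_{\bar F,\Gamma}(\Delta)|\le\Big[\!\!\Big[\Delta-a_*\sum_t\Xi_t\Big]\!\!\Big]+Tn^{-1/10+o(1)}\to0.
$$
This proves (B.7).

The laws of the panel under the two priors are thus within $o(1)$ in total variation. By (B.6), every estimator errs by at least $\varsigma/2$ with probability at least $1/2-o(1)$ under one of them. Both priors are supported on $\mathcal M$. Together with Section B.2, this proves Theorem 2. $\square$
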